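# MICo by cancellation: A short proof of the guarantees for sampling-based state similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Castro, Kastner, Panangaden and Rowland on the MICo distance. The result says that the distance is well defined, is a diffuse metric, bounds value differences, is cheap to compute, and is learnt almost surely from sampled transitions. The first four properties follow from one formula over independent trajectories. The fifth was originally deduced from a general theorem on asynchronous stochastic approximation. We prove it directly, by adding to the error a vanishing correction that cancels the sampling noise. The only non-elementary fact we use is that a martingale bounded in $L^2$ converges.

## 1 Introduction

Behavioural distances tell a reinforcement learning (RL) agent which states it may treat alike. To be useful at scale, such a distance should control differences in value and should be learnable from experience. Castro et al. (2021) showed that both requirements are met by the *MICo (Matching under Independent Couplings) distance*, which compares two states by drawing their successors independently.

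Their main result is presented as a sequence of propositions, which we collect in Theorem 2.2. Its proof uses Banach's theorem, an auxiliary Markov decision process (MDP), a coinduction and an induction. The hardest step, almost sure convergence of the online algorithm, is delegated to Bertsekas and Tsitsiklis (1996).

Our aim is to prove the whole result, including that step, by direct calculation. For the online algorithm, we add to the current error the sum of all the weighted noise still to come. The noise increment then cancels, and the limit superior $L$ of the error is seen to satisfy $L\le\gamma L$. The individual devices have precedents, which are credited in Section 6. Our contribution is the short proof obtained by combining them. It also saves a factor of the number of states in the complexity bound, and identifies what the algorithm learns when rewards depend on actions.

## 2 Background

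**Reinforcement learning.** Let $(\mathcal X,\mathcal A,\gamma,P,r)$ be an MDP with finite state and action spaces and $\gamma\in[0,1)$. Fix a policy $\pi$, and write
$$
r^\pi_x=\sum_a\pi(a|x)r^a_x,\qquad P^\pi_x=\sum_a\pi(a|x)P^a_x .
$$
The value function satisfies $V^\pi(x)=r^\pi_x+\gamma\,\mathbb E_{x'\sim P_x^\pi}[V^\pi(x')]$. Equivalently, $V^\pi(x)=\mathbb E\sum_{k\ge0}\gamma^k r^\pi_{X_k}$, where $(X_k)$ is the Markov chain with kernel $P^\pi$ started at $x$. We write $\|\cdot\|$ for the $L^\infty$ norm, and set
$$
C(x,y)=|r^\pi_x-r^\pi_y|,\qquad K=\|C\|/(1-\gamma).
$$

**Definition 2.1** (Castro et al., 2021)**.** The *MICo operator* acts on $U\in\mathbb R^{\mathcal X\times\mathcal X}$ by
$$
(TU)(x,y)=C(x,y)+\gamma\sum_{x',y'}P^\pi_x(x')P^\pi_y(y')\,U(x',y').
$$
A *diffuse metric* is a non-negative symmetric function on pairs that satisfies the triangle inequality. Self-distances may be positive.

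**Learning from samples.** Let $(\mathcal F_t)$ be a filtration, and let $U_0\in\mathbb R^{\mathcal X\times\mathcal X}$ be arbitrary. At time $t$, an $\mathcal F_t$-measurable pair $s_t=(x_t,y_t)$ and an $\mathcal F_t$-measurable non-negative stepsize are chosen. Let $\alpha_t(s)$ equal this stepsize if $s=s_t$, and $0$ otherwise.

The learner then observes $\mathcal F_{t+1}$-measurable transitions $(x_t,a_t,r_t,x_t')$ and $(y_t,b_t,\tilde r_t,y'_t)$. Given $\mathcal F_t$, these are generated independently under $\pi$. With $s'_t=(x'_t,y'_t)$, the update is
$$
U_{t+1}(s)=(1-\alpha_t(s))\,U_t(s)+\alpha_t(s)\big(|r_t-\tilde r_t|+\gamma U_t(s'_t)\big). \tag{1}
$$
The *Robbins–Monro conditions* require that, almost surely,
$$
\sum_t\alpha_t(s)=\infty\quad\text{and}\quad\sum_t\alpha_t(s)^2<\infty\qquad\text{for every }s\in\mathcal X^2. \tag{2}
$$
Pairs and stepsizes may depend on the entire past, and no ergodicity is assumed.

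**Theorem 2.2** (Castro et al., 2021, results 4.2, 4.3, 4.6–4.8 and 4.10)**.**

- **(a)** $T$ is a $\gamma$-contraction in $L^\infty$. It has a unique fixed point $U^\pi$, and $T^mU\to U^\pi$ for every $U$.
- **(b)** $U^\pi$ can be computed to $L^\infty$ accuracy $\varepsilon$ in $O(|\mathcal X|^4\log\varepsilon/\log\gamma)$ operations.
- **(c)** If rewards depend only on the state and (2) holds, then $U_t\to U^\pi$ almost surely.
- **(d)** $|V^\pi(x)-V^\pi(y)|\le U^\pi(x,y)$ for all $x,y$.
- **(e)** $U^\pi$ is a diffuse metric.

As in the original, (b) takes $P^\pi$ and $r^\pi$ as given and suppresses the dependence on the initial error.

**Martingales.** We use one textbook theorem: a martingale $(M_t)$ with $\sup_t\mathbb E[M_t^2]<\infty$ converges almost surely (Williams, 1991, §12.1). A standard truncation adapts it to random stepsizes.

**Lemma 2.3.** Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t|\mathcal F_t]=0$ and $|\xi_t|\le c$ for a constant $c$. Let $\alpha_t$ be $\mathcal F_t$-measurable, with $\sum_t\alpha_t^2<\infty$ almost surely. Then $\sum_t\alpha_t\xi_t$ converges almost surely.

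*Proof.* For $N\in\mathbb N$, multiply the $t$-th term by the $\mathcal F_t$-measurable indicator of $\{\alpha_0^2+\dots+\alpha_t^2\le N\}$. The partial sums then form a martingale with second moments at most $c^2N$, so they converge almost surely. For almost every outcome, some $N$ makes all the indicators equal to $1$. ∎

## 3 Advantages and limitations of the existing proof

The original proof places MICo within the theory of policy evaluation, so that many standard algorithms apply to it. As a route to Theorem 2.2, however, it has three costs.

(i) **An implicit fixed point.** Since $U^\pi$ comes from Banach's theorem, each inequality about it is shown to be preserved by $T$ and then passed to the limit.

(ii) **Noise that depends on the estimate.** The general convergence theory behind (c) measures noise at the current iterate (Tsitsiklis, 1994; Bertsekas and Tsitsiklis, 1996). It needs one theorem showing that recursively averaged noise vanishes, and a rescaling argument showing that the iterates stay bounded.

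(iii) **An induction over epochs.** That theory then confines the iterates to a sequence of shrinking boxes, using auxiliary comparison processes in each box.

We remove (i) by writing the fixed point down. We remove (ii) by measuring noise at the fixed point and cancelling it. A single limit superior then replaces (iii).

## 4 The MICo distance along trajectories

Given states $x,y,z$, let $(X_k)$, $(Y_k)$, $(Z_k)$ be Markov chains with kernel $P^\pi$ started at $x,y,z$ respectively. We take the chains to be mutually independent, even when their starting states coincide.

**Proposition 4.1 (Trajectory formula).** Theorem 2.2(a) holds, with
$$
U^\pi(x,y)=\mathbb E\sum_{k\ge0}\gamma^k\,\big|r^\pi_{X_k}-r^\pi_{Y_k}\big|. \tag{3}
$$

*Proof.* Each entry of $TU-TU'$ is $\gamma$ times an average of entries of $U-U'$, so $T$ is a $\gamma$-contraction. By independence and the Markov property, applying $T$ a total of $m$ times gives
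$$
(T^mU)(x,y)=\mathbb E\Big[\sum_{k<m}\gamma^kC(X_k,Y_k)+\gamma^mU(X_m,Y_m)\Big]. \tag{4}
$$
For every $U$, this tends to the right-hand side of (3). The limit is fixed by $T$, since $T$ is continuous. Any fixed point $U$ equals $T^mU$ for all $m$, and hence equals the limit. ∎

### 4.1 Recovering the three guarantees

**(i) Computational complexity.** We prove (b) with a smaller exponent and with the initial error made explicit. The cases left out below are trivial: $U^\pi=C$ if $\gamma=0$, and the zero function is accurate enough if $\varepsilon\ge K$.

**Proposition 4.2.** Let $\gamma>0$ and $0<\varepsilon<K$, and put $m=\lceil\log(\varepsilon/K)/\log\gamma\rceil$. Then $U^\pi$ can be computed to accuracy $\varepsilon$ in $O(|\mathcal X|^3m)$ operations.

*Proof.* By (3) and (4), $\|T^m0-U^\pi\|\le\gamma^mK\le\varepsilon$. In matrix form $TU=C+\gamma P^\pi U(P^\pi)^\top$, so an application of $T$ takes two products of $|\mathcal X|\times|\mathcal X|$ matrices. ∎

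**(ii) Online approximation.** The next proposition is (c), and its proof is the main simplification.

**Proposition 4.3.** If rewards depend only on the state and (2) holds, then $U_t\to U^\pi$ almost surely.

*Proof.* Let $\Delta_t=U_t-U^\pi$ and $L=\limsup_t\|\Delta_t\|$. Define the noise at the fixed point by
$$
\xi_t=|r_t-\tilde r_t|+\gamma U^\pi(s'_t)-U^\pi(s_t).
$$
This is bounded by a constant. Since $|r_t-\tilde r_t|=C(s_t)$, we have $\mathbb E[\xi_t|\mathcal F_t]=(TU^\pi-U^\pi)(s_t)=0$. By Lemma 2.3, almost surely $\sum_t\alpha_t(s)\xi_t$ converges for every $s$. Fix an outcome for which this and (2) hold. The rest of the argument is deterministic.

By (2), all stepsizes are eventually at most $1$. From then on (1) is a convex combination whose target has absolute value at most $(1-\gamma)K+\gamma\|U_t\|$. Hence $\|U_{t+1}\|\le\max(\|U_t\|,K)$, and so $L<\infty$.

Fix a pair $s$, write $\alpha_t=\alpha_t(s)$, and let $\rho_t=\sum_{k\ge t}\alpha_k\xi_k$, which tends to $0$. By (1) and the definition of $\rho_t$,
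$$
\begin{aligned}
\Delta_{t+1}(s)&=(1-\alpha_t)\Delta_t(s)+\alpha_t\gamma\Delta_t(s'_t)+\alpha_t\xi_t,\\
\rho_{t+1}&=\rho_t-\alpha_t\xi_t .
\end{aligned}
$$
Adding these lines cancels the noise. Thus $w_t=\Delta_t(s)+\rho_t$ satisfies
$$
w_{t+1}=(1-\alpha_t)\,w_t+\alpha_t\big(\gamma\Delta_t(s'_t)+\rho_t\big). \tag{5}
$$
Let $\beta>\gamma L$. From some time $t_0$ on, $\alpha_t\le1$ and $|\gamma\Delta_t(s_t')+\rho_t|\le\beta$, so
$$
|w_{t+1}|-\beta\le(1-\alpha_t)\big(|w_t|-\beta\big).
$$
Since $\sum_t\alpha_t=\infty$, we have $\prod_{t\ge t_0}(1-\alpha_t)=0$. Therefore $\limsup_t|\Delta_t(s)|=\limsup_t|w_t|\le\beta$.

This holds for each of the finitely many pairs $s$ and every $\beta>\gamma L$. Hence $L\le\gamma L$, and $L=0$. ∎

**Remark 4.4.** The correction $\rho_t$ depends on future samples. This is harmless, because it is introduced after the outcome is fixed and no expectation is taken afterwards.

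**(iii) Relationship to the value function.** Part (d) amounts to moving an absolute value inside a sum and an expectation.

**Proposition 4.5.** For all $x,y$, $|V^\pi(x)-V^\pi(y)|\le U^\pi(x,y)$.

*Proof.* By (3),
$$
|V^\pi(x)-V^\pi(y)|=\Big|\mathbb E\sum_{k\ge0}\gamma^k\big(r^\pi_{X_k}-r^\pi_{Y_k}\big)\Big|\le U^\pi(x,y).\qquad∎
$$

### 4.2 Diffuse metrics

Formula (3) expresses $U^\pi$ as an expected weighted $\ell^1$ distance between reward sequences, which gives (e).

**Proposition 4.6.** $U^\pi$ is a diffuse metric.

*Proof.* The right-hand side of (3) is non-negative and symmetric. For the triangle inequality, multiply
$$
|r^\pi_{X_k}-r^\pi_{Y_k}|\le|r^\pi_{X_k}-r^\pi_{Z_k}|+|r^\pi_{Z_k}-r^\pi_{Y_k}|
$$
by $\gamma^k$, sum over $k$ and take expectations. Any two of the three chains are independent, so (3) applies to each term. ∎

This completes the proof of Theorem 2.2.

**Remark 4.7.** Two independent copies of a real random variable agree almost surely exactly when that variable is almost surely constant. For $\gamma>0$, formula (3) therefore shows that $U^\pi(x,x)=0$ if and only if the reward sequence $(r^\pi_{X_k})$ is deterministic. This corrects an informal remark of Castro et al. (2021, §4.2), which requires the chain itself to be deterministic. With constant rewards, for example, all self-distances vanish whatever the dynamics.

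## 5 Action-dependent rewards

The same argument explains the hypothesis on rewards in (c). Let $(X_k,A_k)$ and $(Y_k,B_k)$ be independent state-action trajectories under $\pi$ from $x$ and $y$, and set
$$
\widetilde U^\pi(x,y)=\mathbb E\sum_{k\ge0}\gamma^k\big|r^{A_k}_{X_k}-r^{B_k}_{Y_k}\big|.
$$

**Proposition 5.1.** For any reward function, (2) implies that $U_t\to\widetilde U^\pi$ almost surely. Moreover $\widetilde U^\pi\ge U^\pi$, and the two functions coincide if and only if $r^a_x=r^\pi_x$ whenever $\pi(a|x)>0$.

*Proof.* Conditioning on the first transitions in the definition of $\widetilde U^\pi$ shows that
$$
\widetilde U^\pi(s_t)=\mathbb E\big[\,|r_t-\tilde r_t|+\gamma\widetilde U^\pi(s'_t)\,\big|\,\mathcal F_t\big].
$$
The proof of Proposition 4.3 therefore applies with $\widetilde U^\pi$ in place of $U^\pi$, and $\max|r^a_x-r^b_y|/(1-\gamma)$ in place of $K$.

By Jensen's inequality conditional on $(X_k,Y_k)$, the $k$-th term of $\widetilde U^\pi$ is at least the $k$-th term of $U^\pi$. Under the stated condition the terms are equal. If the condition fails at $x$, the term $k=0$ is positive in $\widetilde U^\pi(x,x)$ and zero in $U^\pi(x,x)$. ∎

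## 6 Related Work

Bisimulation metrics for MDPs go back to Ferns et al. (2004), and Calo et al. (2024) describe them through couplings of whole trajectories. The MICo distance and Theorem 2.2 are due to Castro et al. (2021), who later developed a kernel interpretation (Castro et al., 2023). Formula (3) is the usual expected-return expression for the value function of their lifted MDP, so it is implicit in their work, although their proofs do not use it. Similar formulas are familiar for SimRank (Jeh and Widom, 2002), as is the matrix form in Proposition 4.2 (see Maehara et al., 2014).

Almost sure convergence of asynchronous tabular learning was established by Watkins and Dayan (1992), Tsitsiklis (1994) and Jaakkola et al. (1994). The last two cover more general iterations than (1). The elementary treatment of Regehr and Ayoub (2021) constructs an action-replay MDP, cites the scalar Robbins–Monro theorem, and iterates an error bound over epochs. Proposition 4.3 needs none of these steps. Sharifnassab and Sutton (2026) give a short convergence proof for *expected* temporal-difference updates on an ergodic chain, along with bounds in expectation under independent sampling. Those statements do not include (c).

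The closest short argument we know is that of Belomestny et al. (2026, Lemma 2). It also starts from a bounded process and the martingale convergence of the noise series. It then needs a further uniform estimate, for the noise sums reweighted by the recursion. Identity (5) replaces that estimate with the addition of two equations, and it allows each pair its own random stepsizes.

Three ideas in Proposition 4.3 are borrowed. Evaluating the random update at the fixed point is central to Szepesvári and Littman (1999), who combine it with an auxiliary process and a rescaling lemma; see also Wainwright (2019). Boundedness by convexity is standard for Q-learning (see Gosavi, 2006). Shifting an iterate by the tail of the noise series is a classical device in stochastic approximation, where it usually precedes a Lyapunov or differential-equation analysis (Delyon et al., 1999; Kushner and Yin, 2003). Here the shifted recursion can be bounded directly.

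## 7 Conclusion

We have derived the MICo guarantees from two identities. The trajectory formula (3) gives the fixed point, the complexity bound, the value bound and the triangle inequality. The cancellation (5) gives almost sure convergence under arbitrary adapted Robbins–Monro stepsizes. Like the original theorem, these results concern the tabular setting, and they make no claim about training the MICo loss with neural networks.
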